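\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lp}{\mathcal{L}_{\mathrm{sup}}}
\newcommand{\Lb}{\mathcal{L}_{\mathrm{sub}}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\title{On Superadditive Sequences and Semi-Computable Numbers: A Short Proof by Rounding and Doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On Superadditive Sequences and Semi-Computable Numbers}
\institute{}
\maketitle

\begin{abstract}
Boche, B\"ock and Deppe showed that the finite limits of \(a_n/n\), for computable superadditive (subadditive) real sequences \((a_n)_{n\in\NN}\), are exactly the lower (upper) semi-computable numbers. This correspondence is effective, and the computable numbers are the limits of both kinds. We give a short, self-contained proof of their theorem. It rests on the observation that approximating every \(a_n\) to within \(1/2\) and subtracting \(3/2\) preserves superadditivity. Fekete's lemma, pairing functions and the results of Zheng and Weihrauch are no longer needed. The same observation gives a short proof that, for such sequences with a finite limit, \(a_n/n\) converges effectively if and only if the limit is computable. The original assumption \(a_n\geq 0\) is not required. Finally, for computable sequences that are known to converge, we obtain this criterion under a condition strictly weaker than superadditivity.
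\end{abstract}

\section{Introduction}
\label{sec:intro}

Write \(\NN=\{1,2,\ldots\}\). \emph{Superadditivity} of a real sequence \((a_n)_{n\in\NN}\) means that \(a_n+a_m\leq a_{n+m}\) for any two indices, and \emph{subadditivity} means the reverse inequality. Interest in these properties stems largely from the following result, which we quote for context only.

\begin{Lemma}[Fekete \cite{F23}]\label{lem:fekete}
For superadditive \((a_n)_{n\in\NN}\), the quotients \(a_n/n\) tend to their supremum, which may be \(+\infty\). For subadditive \((a_n)_{n\in\NN}\), they tend to their infimum, which may be \(-\infty\).
\end{Lemma}

De Bruijn and Erd\H{o}s \cite{BE52} extended the lemma to inequalities with error terms and to restricted pairs of indices, and F\"uredi and Ruzsa \cite{FR18} carried both extensions further. In information theory, the lemma is a standard way of showing that a capacity exists. For instance, if \(M_n\) is the largest size of a zero-error code of length \(n\) for a discrete memoryless channel, then \(\log_2M_n\) is superadditive, and the limit of \(\frac1n\log_2M_n\) is Shannon's zero-error capacity \cite{S56}. One would like to know whether a number defined in this way can be computed, and which block length brings the rate within a given distance of it.

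Boche, B\"ock and Deppe \cite{BBD} studied these questions within the arithmetical hierarchy of real numbers of Zheng and Weihrauch \cite{ZW01}. Let \(\Lp\) and \(\Lb\) be the sets of finite limits of \(a_n/n\) for computable super- and subadditive sequences. Let \(\Sigma_1\), \(\Pi_1\) and \(\RR_c\) be the sets of lower semi-computable, upper semi-computable and computable numbers. Their main theorem \cite[Theorem~21]{BBD} reads
\begin{equation}\label{eq:main}
\Sigma_1=\Lp,\qquad \Pi_1=\Lb,\qquad \RR_c=\Lp\cap\Lb,
\end{equation}
and it comes with algorithms that translate between the underlying representations \cite[Lemmas~18--20]{BBD}. They also proved that, for a non-negative computable superadditive sequence with \(a_n/n\to x_*\in\RR\), the convergence is effective exactly when \(x_*\in\RR_c\), and that a subadditive representation of \(x_*\) allows a modulus of convergence to be found algorithmically \cite[Theorems~27 and~31]{BBD}.\footnote{We follow the numbering of the revised version of \cite{BBD}. In an earlier arXiv version, these two results are Theorems 28 and 32.}

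The only earlier proof of \eqref{eq:main} known to us is theirs. It uses Fekete's lemma to turn the limit into a supremum of computable numbers. It then lists lower approximations of every term, at every precision, by means of a pairing function, and applies the Zheng--Weihrauch characterization of \(\Sigma_1\) by suprema. We replace these three steps by one formula: if \(q_n\) is any rational number with \(|a_n-q_n|<1/2\), then
\[
\frac{q_{2^j}-3/2}{2^j},\qquad j=1,2,\ldots,
\]
already increases to the limit. Checking this takes one line.

The ingredients are elementary and have precedents. Monotonicity of \(a_n/n\) along powers of two is folklore. So is absorbing a bounded error into an additive constant, a simple relative of the correction terms in \cite{BE52}. That bounded errors leave a slope unchanged is also the basis of the Eudoxus construction of the reals \cite{A04}. For \(\Sigma_1\subseteq\Lp\) we keep the construction of \cite{BBD}, which multiplies a running maximum by \(n\). Our moduli of convergence come from inspecting the indices \(k,\ldots,2k-1\). Such blocks are familiar from numerical semigroups, and the closest earlier use we know is \cite[Lemma~3]{FR18}. Our contribution is to combine these devices into shorter proofs.

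The paper proceeds as follows. \emph{Section~\ref{sec:prelim}} fixes the terminology. \emph{Section~\ref{sec:main}} proves \eqref{eq:main}, including the algorithms, as \emph{Theorem~\ref{thm:main}}. In \emph{Section~\ref{sec:effective}}, \emph{Theorem~\ref{thm:modulus}} and \emph{Corollary~\ref{cor:effective}} give the two results on effective convergence without the sign condition, and \emph{Theorem~\ref{thm:weak}} relaxes superadditivity for sequences that are assumed to converge. \emph{Section~\ref{sec:discussion}} compares the proofs with the original ones.

\section{Preliminaries from Computable Analysis}
\label{sec:prelim}

By an algorithm we mean a Turing machine; see \cite{W00} for background. A \emph{computable sequence of rational numbers} is given by an algorithm that outputs the \(n\)-th term as a fraction. Inequalities between such terms are decidable. Real numbers are given by approximations instead.

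\begin{Definition}\label{def:computable}
A number \(x_*\in\RR\) is \emph{computable}, written \(x_*\in\RR_c\), if an algorithm maps each \(M\in\NN\) to a fraction \(x_*[M]\) with \(|x_*-x_*[M]|<2^{-M}\). A real sequence \((z_n)_{n\in\NN}\) is a \emph{computable sequence of computable numbers} if an algorithm maps each \((n,M)\in\NN^2\) to a fraction \(z[n,M]\) with \(|z_n-z[n,M]|<2^{-M}\).
\end{Definition}

In each case we call the algorithm a \emph{description}. Numbers and sequences enter and leave a computation through their descriptions. The standard descriptions \(((r_{n,m})_{n,m\in\NN},\kappa)\) of \cite{BBD} carry the same information: put \(z[n,M]:=r_{n,\kappa(n,M)}\) in one direction, and \(r_{n,m}:=z[n,m]\), \(\kappa(n,M):=M\) in the other.

\begin{Definition}
A \emph{modulus of convergence} for \(z_n\to x_*\) is a function \(\kappa:\NN\to\NN\) such that \(n\geq\kappa(M)\) implies \(|x_*-z_n|<2^{-M}\). The convergence is \emph{effective} if it has a recursive modulus.
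\end{Definition}

\begin{Remark}\label{rem:closure}
A description of \((z_n)_{n\in\NN}\) yields descriptions of the sequences \(-z_n\), \(z_n/n\), \(nz_n\) and \(\max_{k\leq n}z_k\), namely
\[
-z[n,M],\qquad z[n,M]/n,\qquad n\cdot z[n,M+n],\qquad \max_{k\leq n}z[k,M].
\]
If moreover \(z_n\to x_*\) with a recursive modulus \(\kappa\), then \(x_*\) is computable, by \(x_*[M]:=z[\kappa(M+1),M+1]\).
\end{Remark}

\begin{Definition}\label{def:rep}
Let \(x_*\in\RR\). We distinguish three kinds of \emph{lower representation} of \(x_*\):
\begin{itemize}
\item a \emph{rational representation} is a non-decreasing computable sequence of rational numbers with limit \(x_*\);
\item a \emph{Zheng--Weihrauch (ZW) representation} is a bounded computable sequence of computable numbers with supremum \(x_*\);
\item a \emph{superadditive representation} is a superadditive computable sequence \((a_n)_{n\in\NN}\) of computable numbers with \(a_n/n\to x_*\).
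\end{itemize}
The three kinds of \emph{upper representation} are defined with ``non-increasing'', ``infimum'' and ``subadditive''. The sets \(\Sigma_1\) and \(\Pi_1\) consist of the numbers with a lower and an upper rational representation, respectively. The sets \(\Lp\) and \(\Lb\) consist of those with a superadditive and a subadditive representation, respectively.
\end{Definition}

These four sets are defined as in \cite{BBD}. In particular, there as here, the convergence of \(a_n/n\) is part of the definition of \(\Lp\) and \(\Lb\).

\section{Characterizing Semi-Computable Numbers by Super- and Subadditive Sequences}
\label{sec:main}

The inequality \(a_n+a_m\leq a_{n+m}\) has two terms on the left and one on the right. Lowering all terms by a constant therefore leaves room for rounding errors.

\begin{Lemma}\label{lem:round}
Let \((a_n)_{n\in\NN}\) be a superadditive representation of \(x_*\in\RR\). Then \(b_n:=a[n,1]-3/2\) defines a superadditive computable sequence of rational numbers with \(b_n<a_n\) and \(b_n/n\to x_*\).
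\end{Lemma}
\begin{proof}
We have \(a_n-2<b_n<a_n-1\). Hence \(b_n/n\to x_*\), and
\[
b_n+b_m<a_n+a_m-2\leq a_{n+m}-2<b_{n+m}
\]
for all \(n,m\in\NN\).
\qed\end{proof}

\begin{Theorem}[Boche, B\"ock and Deppe \cite{BBD}]\label{thm:main}
There are algorithms that convert a lower representation of a real number, of any of the three kinds, into one of any other kind for the same number. The same holds for upper representations. Moreover,
\[
\Sigma_1=\Lp,\qquad \Pi_1=\Lb,\qquad \RR_c=\Lp\cap\Lb.
\]
\end{Theorem}
\begin{proof}
We pass through the lower representations of \(x_*\) in a cycle.

\emph{Superadditive to rational.} Take \((b_n)_{n\in\NN}\) from \emph{Lemma~\ref{lem:round}}. The fractions \(b_{2^j}/2^j\) tend to \(x_*\), and they are non-decreasing because \(b_{2n}\geq 2b_n\).

\emph{Rational to ZW.} A lower rational representation is itself a lower ZW representation, each term serving as its own approximation.

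\emph{ZW to superadditive.} If \(\sup_nz_n=x_*\), then \(w_n:=\max_{k\leq n}z_k\) is non-decreasing with limit \(x_*\). The sequence \(a_n:=nw_n\) is superadditive, since \(nw_n+mw_m\leq(n+m)w_{n+m}\), and \emph{Remark~\ref{rem:closure}} gives its description.

Each step is an explicit formula in the given description, so we have the required algorithms and \(\Sigma_1=\Lp\). Changing all signs gives the algorithms for upper representations and \(\Pi_1=\Lb\).

If \(x_*\in\RR_c\), then \((nx_*)_{n\in\NN}\) is both a super- and a subadditive representation of \(x_*\). Conversely, let \(x_*\in\Lp\cap\Lb\). By the above, \(x_*\) has a lower and an upper rational representation, say \(r_j\leq x_*\leq s_j\). Given \(M\), find the first \(j\) with \(s_j-r_j<2^{-M}\) and output \(x_*[M]:=r_j\). Thus \(x_*\in\RR_c\).
\qed\end{proof}

\begin{Remark}
Specker \cite{Sp49} constructed a number in \(\Sigma_1\setminus\RR_c\). As in \cite[Corollary~22]{BBD}, it follows that some computable superadditive sequence has a finite, non-computable limit \(\lim_na_n/n\).
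\end{Remark}

\section{Effective Convergence without Non-Negativity}
\label{sec:effective}

A modulus of convergence makes a claim about infinitely many indices. In our setting, that claim can be verified on a finite block, so the modulus can be found by a search.

\begin{Theorem}\label{thm:modulus}
There is an algorithm that, given a superadditive representation \((a_n)_{n\in\NN}\) and a subadditive representation \((a'_n)_{n\in\NN}\) of the same \(x_*\in\RR\), and given \(M\in\NN\), returns \(k\in\NN\) such that
\[
|x_*-a_n/n|<2^{-M}\quad\text{and}\quad|x_*-a'_n/n|<2^{-M}\qquad\text{for all }n\geq k.
\]
\end{Theorem}
\begin{proof}
For each \(n\), we have \(a_n/n\leq a_{2n}/(2n)\leq a_{4n}/(4n)\leq\cdots\), and these quotients tend to \(x_*\). So \(a_n\leq nx_*\), and symmetrically \(nx_*\leq a'_n\). Apply \emph{Lemma~\ref{lem:round}} to \((a_n)_{n\in\NN}\) and \((-a'_n)_{n\in\NN}\). This gives computable sequences of rational numbers \((b_n)_{n\in\NN}\) and \((b'_n)_{n\in\NN}\), the first superadditive and the second subadditive, with
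\begin{equation}\label{eq:sandwich}
b_n<a_n\leq nx_*\leq a'_n<b'_n
\end{equation}
and \((b'_n-b_n)/n\to0\). The set
\[
G:=\{n\in\NN:\ b'_n-b_n<2^{-M}n\}
\]
is thus decidable from the input and contains all large \(n\). It is closed under addition, because \(b'_n-b_n\) is subadditive.

Return the first \(k\) with \(k,k+1,\ldots,2k-1\in G\). Adding \(k\) repeatedly to these numbers shows that every \(n\geq k\) lies in \(G\), and \eqref{eq:sandwich} gives both bounds.
\qed\end{proof}

\begin{Corollary}\label{cor:effective}
For a super- or subadditive representation \((a_n)_{n\in\NN}\) of \(x_*\in\RR\), the convergence \(a_n/n\to x_*\) is effective if and only if \(x_*\in\RR_c\).
\end{Corollary}
\begin{proof}
If \(x_*\in\RR_c\), apply \emph{Theorem~\ref{thm:modulus}} with \((nx_*)_{n\in\NN}\) as the other representation. The converse is contained in \emph{Remark~\ref{rem:closure}}.
\qed\end{proof}

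Suppose a non-negative computable sequence \((x_n)_{n\in\NN}\) converges to a computable number. In \cite[Section~7]{BBD}, it is asked whether something weaker than superadditivity of \((nx_n)_{n\in\NN}\) still forces the convergence to be effective. The search above suggests such a condition.

\begin{Theorem}\label{thm:weak}
Let \((x_n)_{n\in\NN}\) be a computable sequence of computable numbers that converges to \(x_*\in\RR\) and satisfies
\begin{equation}\label{eq:halves}
x_n\geq\min\{x_{\lfloor n/2\rfloor},\,x_{\lceil n/2\rceil}\}\qquad\text{for all }n\geq2.
\end{equation}
Then the convergence is effective if and only if \(x_*\in\RR_c\).
\end{Theorem}
\begin{proof}
By \emph{Remark~\ref{rem:closure}}, effective convergence implies \(x_*\in\RR_c\). Conversely, let \(x_*\in\RR_c\). Condition \eqref{eq:halves} gives \(x_n\leq x_{2n}\leq x_{4n}\leq\cdots\), so \(x_n\leq x_*\). The fractions
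\[
e_n:=x_*[n]-x[n,n]+2^{1-n}
\]
satisfy \(x_*-x_n<e_n\) and tend to \(0\). Given \(M\), we can therefore find the first \(k\) such that \(e_n<2^{-M}\) for \(k\leq n<2k\). For these \(n\) we have \(x_n>x_*-2^{-M}\). If \(n\geq2k\), both indices on the right of \eqref{eq:halves} lie in \(\{k,\ldots,n-1\}\). By induction, the same bound holds for all \(n\geq k\). Hence \(M\mapsto k\) is a recursive modulus of convergence.
\qed\end{proof}

The induction is essentially that of F\"uredi and Ruzsa \cite[Lemma~3]{FR18}. They show that \(\max_{k\leq n\leq2k}a_n/n\) is non-increasing in \(k\) when \(a_{2n}\leq2a_n\) and \(a_{2n+1}\leq a_n+a_{n+1}\) hold for all \(n\).

\begin{Remark}
Condition \eqref{eq:halves} is strictly weaker than superadditivity of \(a_n:=nx_n\), even for non-negative convergent sequences. Superadditivity bounds \(x_n\) from below by a weighted mean of \(x_{\lfloor n/2\rfloor}\) and \(x_{\lceil n/2\rceil}\), so it implies \eqref{eq:halves}.

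For strictness, let \(P:=\{2,4,8,\ldots\}\), and put \(x_n:=1\) for \(n\in P\) and \(x_n:=1-1/n\) otherwise. For \(n\in P\), condition \eqref{eq:halves} is clear. For any other \(n\geq2\), some \(h\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}\) lies outside \(P\), and \(x_h<x_n\). Yet \(a_{3p}=3p-1<a_p+a_{2p}\) for every \(p\in P\).
\end{Remark}

\section{Summary and Comparison}
\label{sec:discussion}

We have derived \eqref{eq:main}, together with its effective form, directly from the definitions. The saving lies in the passage from superadditive sequences to monotone rational ones. Once \(a_n/n\) is treated as an arbitrary sequence with supremum \(x_*\), a single term might carry the supremum, and so every term has to be approximated to every precision. Retaining superadditivity avoids this. One approximation of each \(a_{2^j}\), at the fixed precision \(1/2\), is enough, and the result is monotone as it stands. \emph{Lemma~\ref{lem:round}} and the inequality \(b_{2n}\geq2b_n\) thereby take the place of Fekete's lemma and of \cite[Lemmas~16--18]{BBD}. In applications, Fekete's lemma of course remains the way to see that a given sequence is a representation of some number.

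The same lemma shortens the treatment of effective convergence. In \cite[Theorem~27]{BBD}, a rational superadditive minorant is built recursively, by maximizing over all splittings of each index. Here it is \(a[n,1]-3/2\). In \cite[Lemma~26]{BBD}, the modulus comes from a quantitative division-with-remainder estimate, in which non-negativity is used to discard the remainder term. Here it comes from the closure of \(G\) under addition, and signs play no role.

Two limitations remain. The second representation cannot be omitted from the input in \emph{Theorem~\ref{thm:modulus}}, since no algorithm finds a modulus from a superadditive representation alone, even when the limit is promised to be computable \cite[Theorem~30]{BBD}. And while \emph{Theorem~\ref{thm:weak}} shows that superadditivity can be relaxed, condition \eqref{eq:halves} is only sufficient; we do not characterize the sequences for which a computable limit entails effective convergence.

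\begin{thebibliography}{9}

\bibitem{A04}
Arthan, R.D.: The Eudoxus real numbers. arXiv:math/0405454 (2004)

\bibitem{BBD}
Boche, H., B\"ock, Y., Deppe, C.: On effective convergence in Fekete's lemma and related combinatorial problems in information theory. In: Information Theory and Related Fields: Festschrift in Memory of Ning Cai. LNCS, vol.~14620, pp.~286--313. Springer, Cham (2025). arXiv:2010.09896

\bibitem{BE52}
de Bruijn, N.G., Erd\H{o}s, P.: Some linear and some quadratic recursion formulas, II. Indag. Math. \textbf{14}, 152--163 (1952)

\bibitem{F23}
Fekete, M.: \"Uber die Verteilung der Wurzeln bei gewissen algebraischen Gleichungen mit ganzzahligen Koeffizienten. Math. Z. \textbf{17}, 228--249 (1923)

\bibitem{FR18}
F\"uredi, Z., Ruzsa, I.Z.: Nearly subadditive sequences. arXiv:1810.11723 (2018)

\bibitem{S56}
Shannon, C.E.: The zero error capacity of a noisy channel. IRE Trans. Inform. Theory \textbf{2}(3), 8--19 (1956)

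\bibitem{Sp49}
Specker, E.: Nicht konstruktiv beweisbare S\"atze der Analysis. J. Symbolic Logic \textbf{14}(3), 145--158 (1949)

\bibitem{W00}
Weihrauch, K.: Computable Analysis: An Introduction. Springer, Berlin (2000)

\bibitem{ZW01}
Zheng, X., Weihrauch, K.: The arithmetical hierarchy of real numbers. Math. Logic Quart. \textbf{47}(1), 51--65 (2001)

\end{thebibliography}
\end{document}
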